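\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\epsilon}
\newcommand{\cP}{{\cal P}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cU}{{\cal U}}
\newcommand{\critH}{\mathrm{crit}_H}
\newcommand{\critP}{\mathrm{crit}_P}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\begin{center}{\LARGE\bf On Monge partitions without a twist:\\[2mm] critical dimensions of the set of agents}\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let an absolutely continuous measure on a $d$-manifold $X$ be divided among agents with smooth profits and smooth, positive individual prices. For finitely many agents the optimal division is a map under conditions much weaker than the twist. We ask how large the dimension of a compactly supported target measure must be for this to fail. If all ties between the agents are non-degenerate, the critical Hausdorff dimension is the least value of $\max(j,d-j)$, where $j$ is the Morse index of a tie. The same formula, taken over the non-degenerate ties, holds for a generic smooth cost in the classical Monge problem between two $d$-manifolds. It gives $\lceil d/2\rceil$ when $X$ is closed and has non-zero mod $2$ homology in the middle degree. Packing dimension behaves differently. For a generic smooth cost between two surfaces, every target of packing dimension less than $4/3$ is reached by a unique optimal map. If $X$ is a closed connected surface other than the sphere then $4/3$ is sharp, although the critical Hausdorff dimension is $1$.
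\end{abstract}

\tableofcontents

\section{Introduction}\label{int}
\subsection{Beyond finitely many agents}
In the semi-discrete Monge problem a measure $\mu$ is divided among finitely many agents so as to maximize their total profit. The optimal division is unique, and is a partition, as soon as the difference of any two profit functions has $\mu$-null level sets [\ref{CT}]. Wolansky [\ref{W}] extended this theory to agents with individual prices, to subpartitions and to optimal selections. He also contrasted its mild hypothesis with the {\it twist condition} of the continuous theory, which forbids these differences to have any critical point.

The contrast is a real one. No smooth cost on a closed manifold is twisted, and for an open dense set of costs between closed manifolds of equal dimension there are absolutely continuous marginals with no optimal map [\ref{MR}]. So optimal partitions cease to exist somewhere between finite targets and targets of full dimension. The object of this paper is to locate the transition.

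\subsubsection{Weak and strong partitions}
Let $X$ and $Y$ be smooth manifolds, $\dim X=d\geq1$. The points of $Y$ are the agents. The {\it profit} $\phi$ and the {\it price} $\psi>0$ are smooth functions on $X\times Y$. Given measures $\mu$ on $X$ and $\nu$ on $Y$, a {\it weak partition} is a measure $\pi$ on $X\times Y$ with
\be\label{part}
\pi(A\times Y)=\mu(A)\ ,\qquad \int_{X\times B}\psi\, d\pi=\nu(B)
\ee
for all Borel sets $A,B$. We denote their set by $\cP(\mu,\nu)$. A weak partition is {\it optimal} if it maximizes $\int\phi\,d\pi$ on $\cP(\mu,\nu)$. It is {\it strong} if $\pi=(\mathrm{id},T)_\#\mu$ for a map $T$, so that agent $y$ receives the set $T^{-1}(y)$. For finite $Y$ this is the problem of [\ref{W}], and for $\psi\equiv1$ it is the Monge--Kantorovich problem with cost $-\phi$.

\begin{defi}
A measure $\nu$ is a {\em Monge target} if, for every absolutely continuous $\mu$, every optimal element of $\cP(\mu,\nu)$ is strong. The critical dimensions $\critH$ and $\critP$ are the infima of the Hausdorff and of the packing dimension, respectively, over the measures which are not Monge targets.
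\end{defi}
The average of two different strong partitions is not strong. Hence, for a Monge target, the optimal partition is also unique.

\subsubsection{Ties}
By a {\it utility} we mean the function
$$g(x,y,p)=\phi(x,y)+p\,\psi(x,y)\ ,\qquad p\in\R\ ,$$
and, unless $\psi\equiv1$, also the function $g=\log\psi(x,y)+p$. The second one governs the extreme admissible capacities $\nu$, and plays the part of the additional condition on the prices in [\ref{W}].

\begin{defi}
A {\em tie} at $x$ consists of a utility $g$ and pairs $(y_1,p_1)$, $(y_2,p_2)$ with $y_1\neq y_2$, such that $g(\cdot,y_1,p_1)-g(\cdot,y_2,p_2)$ vanishes at $x$ together with its gradient. Let $H$ be the Hessian of this difference at $x$, with $n_+$ positive and $n_-$ negative eigenvalues. The {\em width} of the tie is $\max(n_+,n_-)$. The tie is {\em regular} if $H$ is invertible and $(y,p)\mapsto(g,g_x)(x,y,p)$ is a submersion at both $(y_i,p_i)$.
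\end{defi}
For $\psi\equiv1$ we regard a tie as a triple $(x,y_1,y_2)$ in which $x$ is a critical point of $\phi(\cdot,y_1)-\phi(\cdot,y_2)$. It is regular if this critical point is non-degenerate and $\phi_{xy}(x,y_i)$ has rank $d$ for $i=1,2$. The twist condition says that there are no ties.

\subsection{Description of main results}
If the ties at almost every $x$ have width at least $k\geq1$, then every measure carried by an $\cH^k$-null set is a Monge target (Theorem \ref{lower}). Conversely, a single regular tie of width $k$ yields a target of Hausdorff dimension at most $k$ for which no optimal partition is strong (Theorem \ref{upper}). So, when the ties at almost every $x$ are regular,
\be\label{formula}
\critH=\text{the least width of a regular tie}
\ee
(Corollary \ref{exact}). This applies to the quadratic cost with a source on a hypersurface of non-vanishing Gauss curvature (Corollary \ref{brenier}).

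Now let $\psi\equiv1$ and $\dim Y=d$. Degenerate ties cannot in general be removed by a perturbation. Nevertheless (\ref{formula}) holds for a residual set of $\phi\in C^\infty(X\times Y)$ (Theorem \ref{generic}). For these $\phi$, if $X$ is closed,
\be\label{topology}
\lceil d/2\rceil\ \leq\ \critH\ \leq\ \min\left\{\max(j,d-j)\ ;\ H_j(X;\mathbb Z/2)\neq0\right\}\ .
\ee
On a torus, for example, the semi-discrete picture generically persists up to dimension $\lceil d/2\rceil$ and no further.

The main result concerns surfaces (Theorems \ref{upper43} and \ref{main}). If $\psi\equiv1$, $\dim Y=2$ and $X$ is a closed connected surface other than the sphere, then for a residual set of $\phi$
\be\label{43}
\critH=1\ ,\qquad \critP=\frac43\ .
\ee
The residual set does not depend on the marginals. For each $\phi$ in it, all measures on rectifiable curves, and all measures on von Koch curves (dimension $\log4/\log3$), are Monge targets. Some measure of packing dimension $4/3$ is not.

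The exponent has a geometric source. The critical value $W(y_1,y_2)$ of $\phi(\cdot,y_1)-\phi(\cdot,y_2)$ acts as a cost between the two competing families of agents. Splitting onto a target of packing dimension below $4/3$ forces the Ma--Trudinger--Wang curvature [\ref{MTW}] of $W$ to vanish. This obstruction needs both families to be thin at the same scale. Hausdorff dimension lets them be thin at alternating scales, and this accounts for the gap in (\ref{43}).

In our counterexamples $\mu$ is Lebesgue measure on a Cantor set of positive volume. We determine the generic value of $\critP$ only for surfaces and $\psi\equiv1$.

Splitting between convex hypersurfaces was analyzed by Gangbo and McCann [\ref{GM}]. Later work on untwisted costs [\ref{CMN}, \ref{AKM}, \ref{MR}] is mainly concerned with uniqueness of the weak solution. Smooth targets of lower dimension are studied in [\ref{MP}], under the twist condition. A version of (\ref{part}) with free total capacity is studied in [\ref{KMP}], where optimal maps are obtained for particular costs and prices. The proof of Theorem \ref{lower} uses a two-point inequality in the manner of McCann, Pass and Warren [\ref{MPW}]. The constructions, which give up a little volume at each step in order to prescribe derivatives, are in the spirit of Alberti [\ref{A}].

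\subsection{Structure of the paper}
Section \ref{weak} gives the dual representation of optimal weak partitions and the positive result for Hausdorff dimension. Section \ref{split} contains the two constructions of optimal partitions which are not strong. Section \ref{monge} is devoted to the case $\psi\equiv1$. We describe the generic costs in Section \ref{sgen}, prove (\ref{formula}, \ref{topology}) for them in Section \ref{shaus} and (\ref{43}) in Section \ref{ssurf}, and return to the quadratic cost in Section \ref{backB}.

\subsection{Notations and conventions}
\begin{description}
\item{i)} Manifolds are second countable and have no boundary. The measures $\mu,\nu$ are finite, positive and compactly supported. An infimum over the empty set is $+\infty$.
\item{ii)} $|E|$ is Lebesgue measure in a chart, and $\cH^k$ is Hausdorff measure. To {\it shrink} $E$ is to replace it by a compact subset of positive measure.
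\item{iii)} The packing dimension of a set is the infimum of those $s$ for which it is a countable union of sets of upper box dimension at most $s$. The dimension of a measure is the infimum of the dimensions of the Borel sets which carry it.
\item{iv)} Variables used as subscripts denote derivatives. Inequalities between symmetric matrices are those of quadratic forms. The positive constants $c,C$ may change from line to line.
\item{v)} $C^\infty(X\times Y)$ has the topology of locally uniform convergence of all derivatives.
\end{description}

\section{Optimal weak partitions}\label{weak}
\subsection{Dual representation}
\begin{lemma}\label{dual}
Let $\pi\in\cP(\mu,\nu)$ be optimal and $Y_0=\mathrm{supp}\,\nu$. There are a Lipschitz function $P$ on $Y_0$ and a function $g$, equal to $\phi+p\psi$ or to $\pm\log\psi+p$, such that $\pi$ is carried by
$$\Gamma:=\{(x,y)\in X\times Y_0\ ;\ g(x,y,P(y))=u(x)\}\ ,\qquad u(x):=\max_{y\in Y_0}g(x,y,P(y))\ .$$
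If $\psi\equiv1$ we can take $g=\phi+p$.
\end{lemma}
\begin{proof}
Let $X_0=\mathrm{supp}\,\mu$. Apply the minimax theorem on the compact convex set of measures on $X_0\times Y_0$ with first marginal $\mu$. It gives
$$\int\phi\,d\pi=\inf_{P\in C(Y_0)}\left[\int\max_{y}(\phi+P\psi)\,d\mu-\int P\,d\nu\right]\ .$$
Take a minimizing sequence $P_n$ and put $u_n=\max_y(\phi+P_n\psi)$. Replacing $P_n$ by $\min_{x\in X_0}(u_n-\phi)/\psi$ increases $P_n$ and does not change $u_n$ on $X_0$. After this replacement the Lipschitz constant of $P_n$ is at most $Cs_n$, where $s_n=1+\|P_n\|_\infty$. Along a subsequence $1/s_n\to\lambda$ and $P_n/s_n\to\bar P$ uniformly, with $\lambda+\|\bar P\|_\infty=1$. The limit $\bar u$ of $u_n/s_n$ satisfies
$$\bar u=\max_y(\lambda\phi+\bar P\psi)\ ,\qquad \bar P=\min_x(\bar u-\lambda\phi)/\psi\ .$$
Since $\int(u_n-\phi-P_n\psi)\,d\pi\to0$, we have $\bar u=\lambda\phi+\bar P\psi$ $\pi$-a.e.

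If $\lambda>0$ take $P=\bar P/\lambda$. If $\lambda=0$, then $\bar u$ has everywhere the sign of $\max\bar P$, and hence so does $\bar P$. As $\bar P\not\equiv0$, either $\bar P>0$ or $\bar P<0$. Take $g=\pm\log\psi+p$ and $P=\pm\log|\bar P|$ accordingly. If $\psi\equiv1$, the $P_n$ have bounded oscillation and may be shifted by constants, so we can arrange $\lambda>0$.
\end{proof}
The function $u$ is locally semiconvex. If it is differentiable at $x$, then any two agents $y\neq z$ with $(x,y),(x,z)\in\Gamma$ form a tie at $x$. The sign in front of $\log\psi$ does not affect the width.

\subsection{Small sets of agents}
\begin{theorem}\label{lower}
Let $1\leq k\leq d$ be an integer. Suppose that, for almost every $x$, all ties at $x$ have width at least $k$. Then every measure carried by an $\cH^k$-null set is a Monge target.
\end{theorem}
\begin{proof}
Let $\Sigma$ be an $\cH^k$-null Borel set which carries $\nu$. Apply Lemma \ref{dual} to an optimal $\pi$, and write $g^y=g(\cdot,y,P(y))$. Let $R$ be the set of triples $(x,y,z)$ such that $y\in\Sigma$, $(x,y),(x,z)\in\Gamma$, $u$ is differentiable at $x$, and $D^2(g^z-g^y)(x)$ has at least $k$ positive eigenvalues. Almost every $x$ which is matched by $\Gamma$ with two agents of $\Sigma$ lies in the projection of $R$. So it suffices to show that this projection is null, and we may work near one triple of $R$.

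Choose a $k$-plane $L$ on which the Hessian at this triple is positive definite. Let $(x,y,z)$ and $(x',y',z')$ be nearby triples of $R$, with $x'-x\in L$. Since $g^z(x')\leq g^{y'}(x')$ and $g^{y'}(x)\leq g^y(x)$,
$$c|x'-x|^2\leq(g^z-g^y)(x')\leq(g^{y'}-g^y)(x')-(g^{y'}-g^y)(x)\leq C|x'-x||y'-y|\ .$$
Hence each slice of the projection parallel to $L$ is a Lipschitz image of a subset of $\Sigma$, and is $\cH^k$-null. The projection of a Borel set is Lebesgue measurable, so Fubini's theorem completes the proof.
\end{proof}

The optimal selections of [\ref{W}] are covered as well.
\begin{cor}
Under the hypothesis of Theorem \ref{lower}, let $K$ be a weakly closed convex set of measures on a compact subset of $Y$, each carried by an $\cH^k$-null set. Let $\mu$ be absolutely continuous. If $\bigcup_{\nu\in K}\cP(\mu,\nu)$ is not empty, then $\int\phi\,d\pi$ has a unique maximizer on it, and this maximizer is strong.
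\end{cor}
\begin{proof}
The union is compact and convex, and each maximizer is optimal for its own $\nu$.
\end{proof}
Subpartitions, in which part of $\mu$ may be left over, correspond to $K=\{\nu+t\delta_*\ ;\ t\geq0\}$. Here $*$ is an additional isolated agent with $\phi=0$ and $\psi=1$. The same proof applies, provided the ties of the enlarged set of agents satisfy the hypothesis.

\section{Optimal partitions which are not strong}\label{split}
\subsection{Defects and subdivision}
Throughout this section we fix a regular tie, with utility $g$ and inertia $(n_+,n_-)$, and work in charts. Let $j_*$ be the common $1$-jet of the two tied functions. We restrict $Y$ near each $y_i$ to a $d$-dimensional submanifold for which $(y,p)\mapsto(g,g_x)$ is a local diffeomorphism. Equivalently, the matrix $B:=g_{xy}-g_{xp}\otimes g_y/g_p$ is invertible.

For each $1$-jet $j=(x,w,\xi)$ in a small open convex neighborhood $\cU$ of $j_*$ there is then a unique $(Y_i(j),P_i(j))$ near $(y_i,p_i)$ such that $G_i(\cdot\,;j):=g(\cdot,Y_i(j),P_i(j))$ has the jet $j$. The ranges of $Y_1$ and $Y_2$ are disjoint. With $h=x'-x$,
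\be\label{remainder}
G_i(x';j)=w+\xi\cdot h+R_i(x',j)\ ,\qquad |R_i|+|\partial_{(w,\xi)}R_i|\leq C|h|^2\ .
\ee
Let $A_i(j)$ be the Hessian of $G_i(\cdot\,;j)$ at $x$. We take $\cU$ so small that $A_1-A_2$ has inertia $(n_+,n_-)$ on it.

For a field of jets $j(x)=(x,f(x),\xi(x))\in\cU$ we define the maps $T_i$ and the {\it defects} $\Delta_i$ by
$$T_i(x)=Y_i(j(x))\ ,\qquad \Delta_i(x,x')=f(x')-G_i(x';j(x))\ .$$
If $j=jf$ is the $1$-jet of a smooth function we write $T_i[f]$, $\Delta_i[f]$, and put $M_i[f]=D^2f-A_i(jf)$. Then $\Delta_i[f]=\frac12M_i[f](h,h)+O(|h|^3)$.

\begin{lemma}\label{nomap}
Let $E$ be compact with $|E|>0$. Let $j$ be a continuous field of jets on $E$ with $\Delta_1,\Delta_2>0$ off the diagonal. Let $\mu$ be Lebesgue measure on $E$. Then there is a measure $\nu$ on $T_1(E)\cup T_2(E)$ for which the only optimal weak partition is
$$\pi_0=\tfrac12(\mathrm{id},T_1)_\#\mu+\tfrac12(\mathrm{id},T_2)_\#\mu\ .$$
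\end{lemma}
\begin{proof}
Suppose $T_i(x)=T_i(x')$ and, say, $P_i(j(x))\geq P_i(j(x'))$. Then $\Delta_i(x,x')\leq0$, so $x=x'$. Thus $T_i$ is injective, and $P(T_i(x)):=P_i(j(x))$ defines a continuous function on $\Sigma=T_1(E)\cup T_2(E)$. On $E\times\Sigma$ we have $f(x)\geq g(x,y,P(y))$, with equality exactly on the two graphs.

Define $\nu$ from $\pi_0$ by (\ref{part}), and let $\pi\in\cP(\mu,\nu)$. If $g=\phi+p\psi$, then $\int(f-\phi-P\psi)\,d\pi=\int\phi\,d\pi_0-\int\phi\,d\pi$. If $g=\log\psi+p$, then $\int(e^f-e^P\psi)\,d\pi=0$. In both cases an optimal $\pi$ is carried by the two graphs. On these graphs $x$ is a function of $y$, so $\nu$ determines $\pi$ and $\pi=\pi_0$.
\end{proof}

The next lemma lets us lower the Hessian of $f$ on most of the volume and keep the defects positive. Take a grid of cubes of side $r$, and contract each cube about its center by the factor $1-\eta$, where $0<\eta<1$. We call the resulting closed cubes {\it cells}.

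\begin{lemma}\label{subdiv}
Let $f,\tilde f$ be smooth, with jets in $\cU$, on some of the cells. Suppose that on the cell with center $o$
$$\tilde f-f=-\frac\lambda2|x-o|^2+e\ ,\qquad e(o)=0\ ,\quad De(o)=0\ ,\quad |D^2e|\leq\eps\leq\lambda\ .$$
Then for $x,x'$ in different cells
$$\Delta_i[\tilde f]\geq\Delta_i[f]-\frac\lambda2|h|^2+\left(c\eta\lambda-C\eps\eta^{-2}-C\lambda r\right)|h|^2\ .$$
\end{lemma}
\begin{proof}
Put $F=\tilde f-f$. By (\ref{remainder}),
$$\Delta_i[\tilde f]-\Delta_i[f]=F(x')-F(x)-DF(x)\cdot h+O(\lambda r|h|^2)\ .$$
Since $|h|\geq\eta r$, the term $e$ contributes at most $C\eps(r^2+r|h|)\leq C\eps\eta^{-2}|h|^2$ in absolute value. If $o,o'$ are the two centers, the quadratic term contributes
$$\frac\lambda2\left(|x'-o|^2-|x'-o'|^2-|h|^2\right)\ .$$
Write $o'-o=rk$ with $k\in\mathbb Z^d\setminus\{0\}$. The coordinates of $x'-o'$ are at most $(1-\eta)r/2$ in absolute value. Hence
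$$|x'-o|^2-|x'-o'|^2\geq r^2\sum_l\left(k_l^2-(1-\eta)|k_l|\right)\geq\eta r^2|k|^2\geq c\eta|h|^2\ .\qedhere$$
\end{proof}

\subsection{Targets of small Hausdorff dimension}
\begin{theorem}\label{upper}
Suppose there is a regular tie of width $k$. Then there are an absolutely continuous $\mu$, and a measure $\nu$ whose support has Hausdorff dimension at most $k$, such that the optimal weak partition is unique and is not strong.
\end{theorem}
Call a pair $(E,f)$ {\it admissible} if $E$ is a finite union of disjoint closed parallelepipeds, $f$ is smooth near $E$ with jets in $\cU$, and for $i=1,2$ we have $M_i[f]>0$ on $E$ and $\Delta_i[f]>0$ off the diagonal of $E\times E$. We flatten the two maps in turn.

\begin{lemma}\label{flatten}
Let $(E,f)$ be admissible, $s>n_-$ and $\delta>0$. There is an admissible pair $(\tilde E,\tilde f)$ with $\tilde E\subset E$, $|E\setminus\tilde E|<\delta$ and $|j\tilde f-jf|<\delta$ on $\tilde E$, such that $T_1[\tilde f](\tilde E)$ is covered by finitely many open balls with $\sum\mathrm{diam}^s<\delta$. The same statement holds for $T_2$ and $s>n_+$.
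\end{lemma}
\begin{proof}
By symmetry we treat $T_1$. Fix $\eta$ with $d\eta|E|<\delta/3$, and let $\bar x\in E$. The positive forms $M_1,M_2$ at $\bar x$ can be diagonalized simultaneously, and $M_2-M_1=A_1-A_2$. Scale the $n_+$ axes on which $M_2>M_1$ so that $M_1=1$ on them, and the other axes so that $M_2=2$. In these coordinates
$$M_1(\bar x)=I+N\ ,\qquad N\geq0\ ,\quad \mathrm{rank}\,N=n_-\ ,\qquad M_2(\bar x)>I\ .$$
Choose $\eps$ small compared with $\eta^3$ and with the least eigenvalue of $M_2(\bar x)-I$. In a neighborhood of $\bar x$ we have $|M_i-M_i(\bar x)|\leq\eps$ and $\Delta_i[f]\geq(\frac12-\eps)|h|^2$. After discarding measure less than $\delta/3$, we may assume that $E$ consists of finitely many disjoint closed parallelepipeds, each in one such neighborhood. In each of these pieces we use its own coordinates. We let $\tilde E$ consist of the cells of the $r$-grid which the pieces contain. For small $r$ we have $|E\setminus\tilde E|<\delta$.

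On the cell with center $o$ we define $\tilde f$ as an envelope. Let $0<t\leq1$ and $L=B^{-1}(N^{1/2}+tI)$, where $B$ is evaluated at $(o,Y_1(jf(o)),P_1(jf(o)))$. For $\omega$ in a small closed ball about $0\in\R^d$, put $y(\omega)=T_1[f](o)+L\omega$ and define $p(\omega)$ by
$$g(o,y(\omega),p(\omega))=f(o)-\tfrac12|\omega|^2\ .$$
Set
$$F(x,\omega)=g(x,y(\omega),p(\omega))\ ,\qquad \tilde f(x)=\max_\omega F(x,\omega)\ .$$
Since $F_{\omega\omega}(o,\cdot)=-I$, for $x$ near $o$ the maximum is attained at a unique, interior point $\omega(x)=O(|x-o|)$. The function $\tilde f$ is smooth there. The size of this neighborhood and the $C^3$ norm of $\tilde f$ are controlled uniformly in $o$ and $t$. Moreover $j\tilde f(o)=jf(o)$, and
$$T_1[\tilde f](x)=y(\omega(x))\ ,\qquad M_1[\tilde f]=-F_{x\omega}F_{\omega\omega}^{-1}F_{\omega x}\ .$$
At the maximizer $F_{x\omega}=B(x,y,p)L$ is invertible, so $M_1[\tilde f]>0$. The equation $F_\omega=0$ reads $L^Tg_y/g_p=-\nabla p(\omega)$, and $x\mapsto g_y/g_p$ is a local diffeomorphism. Hence $\omega(x)$ determines $x$. By uniqueness of the maximizer, $\Delta_1[\tilde f]>0$ for distinct points of the cell.

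At the center $M_1[\tilde f](o)=(N^{1/2}+tI)^2$. So, for all small $r$ and $t$, $|D^2(\tilde f-f)+I|\leq2\eps$ on the cell. It follows that $M_2[\tilde f]$ is uniformly positive, and that $\Delta_2[\tilde f]>0$ for distinct points of the cell. For different cells of one piece both defects are positive by Lemma \ref{subdiv} with $\lambda=1$. Between different pieces the defects of $f$ have a positive lower bound, and $j\tilde f-jf=O(r)$. So $(\tilde E,\tilde f)$ is admissible for all small $r$ and $t$.

Fix such an $r$. The image of each cell under $T_1[\tilde f]$ lies within $Ct$ of a bounded subset of an affine plane of dimension $n_-$. It is covered by $Ct^{-n_-}$ balls of radius $t$. Now take $t$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
A quadratic polynomial with jet $j_*$ and a large Hessian is admissible on a small cube. Starting from it, apply Lemma \ref{flatten} to $T_1$ with $s=n_-+1/n$ at odd steps $n$, and to $T_2$ with $s=n_++1/n$ at even steps.

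Each covering obtained survives a small uniform change of the jets. So does the positivity of the defects on the compact set of pairs with $|h|\geq1/n$. We can therefore let $\delta$ decrease so fast that the sets decrease to some $E$ with $|E|>0$, the jets converge uniformly on $E$ to a field in $\cU$, and all these properties hold for the limit. Then $\Delta_i>0$ off the diagonal, $\dim_HT_1(E)\leq n_-$ and $\dim_HT_2(E)\leq n_+$. Apply Lemma \ref{nomap}.
\end{proof}

\begin{cor}\label{exact}
If the ties at almost every $x$ are regular, then (\ref{formula}) holds.
\end{cor}
\begin{proof}
If a regular tie exists, combine Theorems \ref{lower} and \ref{upper}. Otherwise almost no $x$ has a tie, and every $\nu$ is a Monge target by Lemma \ref{dual}.
\end{proof}

\subsection{Targets of box dimension $4/3$}
To control the box dimension we have to flatten both maps at every scale.

\begin{theorem}\label{upper43}
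Let $d=2$ and $\psi\equiv1$, and suppose there is a regular tie with $n_+=n_-=1$. Then there are an absolutely continuous $\mu$, and a measure $\nu$ whose support has upper box dimension at most $4/3$, such that the optimal weak partition is unique and is not strong.
\end{theorem}
\begin{proof}
{\it Step 1: Model cubics.} Write $A_1-A_2$ at $j_*$ as the difference $H_+-H_-$ of its positive and negative parts, and put $S_*=A_1+H_-=A_2+H_+$. For $2$-jets $(j,S)$ near $(j_*,S_*)$, the least eigenvalue $e_i(j,S)$ of $S-A_i(j)$ is simple and smooth, and the other eigenvalue is bounded away from zero. The unit eigenvectors $v_1,v_2$ of $e_1,e_2$ are independent. As $\partial_Se_i=v_i\otimes v_i$, the map $S\mapsto(e_1,e_2)$ is a submersion.

Along a function $f$, the gradient of $e_i[f]:=e_i(jf,D^2f)$ equals $D^3f(v_i,v_i,\cdot)$ plus a smooth function of the $2$-jet. A symmetric $3$-tensor on $\R^2$ is determined by its contractions with $(v_1,v_1)$ and $(v_2,v_2)$, and these can be prescribed freely. So each $2$-jet at a point $o$ extends to a unique cubic polynomial with $\nabla e_1[f](o)=\nabla e_2[f](o)=0$, and this cubic depends smoothly on the $2$-jet. If also $e_1=e_2=\lambda$ at $o$, we call it a {\it model of level $\lambda$} at $o$. For a model,
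\be\label{model}
e_i[f](x)=\lambda+O(|x-o|^2)\ ,\qquad i=1,2\ .
\ee

{\it Step 2: The induction.} For $n\geq n_0$, with $n_0$ large, let
$$r_n=2^{-n^2}\ ,\qquad \lambda_n=2^nr_n^2\ ,\qquad \eta_n=n^{-2}\ .$$
Note that $\lambda_{n+1}\leq r_n^2\leq\lambda_n\leq r_n$. The set $E_n$ will be a union of disjoint closed squares with sides between $r_n/2$ and $r_n$. On each of them $f_n$ will be a model of level $\lambda_n$ at the center. We begin with one square and the $2$-jet $(j_*,S_*+\lambda_{n_0}I)$.

Let $E_{n+1}$ be the union of the cells, for $r=r_{n+1}$ and $\eta=\eta_n$, which are contained in $E_n$. Let $o$ be the center of one of them. By (\ref{model}), at the $2$-jet $(jf_n(o),D^2f_n(o)-\lambda_nI)$ both $e_i$ are $O(r_n^2)$. By the submersion property there is a matrix $S=D^2f_n(o)-\lambda_nI+O(r_n^2)$ at which both equal $\lambda_{n+1}$. On this cell let $f_{n+1}$ be the model with $2$-jet $(jf_n(o),S)$.

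The $2$-jets which define $f_n$ and $f_{n+1}$ differ by $O(r_n)$. So all $2$-jets stay near $(j_*,S_*)$, the constants are uniform, and $D^3f_{n+1}-D^3f_n=O(r_n)$. Therefore
\be\label{drop}
D^2(f_{n+1}-f_n)=-\lambda_nI+O(r_n^2)\qquad\text{on }E_{n+1}\ .
\ee
The proportion of area lost at step $n$ is $O(\eta_n+r_{n+1}/r_n)$, so $E=\bigcap E_n$ has positive area. By (\ref{drop}) the jets $jf_n$ converge on $E$ to a continuous field $(x,f,\xi)$, with
\be\label{tail}
|f-f_n|\leq C\lambda_nr_{n+1}^2\ ,\qquad|\xi-Df_n|\leq C\lambda_nr_{n+1}\ .
\ee

{\it Step 3: The defects.} We claim that for $x,x'$ in one square of $E_n$
\be\label{inside}
\Delta_i[f_n](x,x')\geq\left(\lambda_n/2-Cr_n^2\right)|h|^2\ .
\ee
We use the coordinates $\phi_y(\cdot,y)$, as in the regularity theory [\ref{FKM}]. Put $y=T_i[f_n](x)$. Let $x_\theta$, $0\leq\theta\leq1$, be the curve from $x$ to $x'$ along which $\phi_y(x_\theta,y)$ is affine in $\theta$. Then $\dot x_\theta=h+O(|h|^2)$ and $\ddot x_\theta=O(|h|^2)$. Here $f_n$ denotes the cubic of the given square, also outside this square. Fix $\theta$ and put $y''=T_i[f_n](x_\theta)$, so that $|y''-y|\leq Cr_n$. Up to a constant,
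$$\Delta_i[f_n](x,\cdot)=\left[f_n-\phi(\cdot,y'')\right]+\left[\phi(\cdot,y'')-\phi(\cdot,y)\right]\ .$$
The first bracket has a critical point at $x_\theta$, with Hessian $M_i[f_n]\geq(\lambda_n-Cr_n^2)I$ by (\ref{model}). The second differs by $O(r_n^2)$ in $C^2$ from $\phi_y(\cdot,y)\cdot(y''-y)$, which is affine along the curve. So the second derivative of the defect along the curve is at least $(\lambda_n-Cr_n^2)|h|^2$. The defect and its derivative vanish at $\theta=0$, and (\ref{inside}) follows.

Two distinct points of $E$ lie, for some $n$, in one square of $E_n$ and in different squares of $E_{n+1}$. By Lemma \ref{subdiv}, (\ref{drop}) and (\ref{inside}),
$$\Delta_i[f_{n+1}]\geq\left(c\eta_n\lambda_n-Cr_n^2\eta_n^{-2}\right)|h|^2\geq\tfrac c2\eta_n\lambda_n|h|^2\ .$$
Since $|h|\geq\eta_nr_{n+1}\geq r_{n+2}$, (\ref{tail}) shows that passing to the limit field changes this by at most $C\lambda_{n+1}|h|^2$. So the limit defects are positive off the diagonal, and Lemma \ref{nomap} applies.

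{\it Step 4: The dimension.} Within distance $O(r_n)$ of a square of $E_n$, the map $T_i[f_n]$ has bounded $C^2$ norm. Its derivative $\phi_{xy}^{-1}M_i[f_n]$ has norm at least $c$ and determinant $O(\lambda_n)$. So one of its two components can serve as a coordinate, and the other has derivative $O(\lambda_n)$ along the level curves of the first. Hence the image of the square lies within $C\delta_n$ of a curve of length $Cr_n$, where $\delta_n=\lambda_nr_n$. By (\ref{tail}) the same is true for the limit map $T_i$.

There are at most $Cr_n^{-2}$ squares. So $T_i(E)$ is covered by $Cr_n^{-2}\lambda_n^{-1}\leq Cr_n^{-4}$ balls of radius $\delta_n$. Finally $\log\delta_n/\log r_n\to3$ and $\log\delta_{n+1}/\log\delta_n\to1$, so the upper box dimension is at most $4/3$.
\end{proof}

\section{Strong partitions in the Monge problem}\label{monge}
From now on $\psi\equiv1$. In Sections \ref{sgen}--\ref{ssurf} we also assume $\dim Y=d$. We write ties as $(x,y,z)$. The symbols $\phi_z$, $\phi_{xz}$ stand for $\phi_y$, $\phi_{xy}$ evaluated at $(x,z)$. All charts are taken from fixed countable atlases which are invariant under permutations of the coordinates.

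\subsection{Generic costs}\label{sgen}
Near a regular tie the critical point of $\phi(\cdot,y)-\phi(\cdot,z)$ is a smooth function of $(y,z)$. Let $W(y,z)$ be the critical value. At this critical point,
\be\label{Wder}
W_y=\phi_y\ ,\quad W_z=-\phi_z\ ,\quad W_{yz}=\phi_{yx}H^{-1}\phi_{xz}\ ,\quad W_{zz}=-\phi_{zz}-\phi_{zx}H^{-1}\phi_{xz}\ .
\ee
In particular $W_{yz}$ is invertible.

A smooth map $F$ is {\it flat along a curve} if $F\circ\gamma-F(\gamma(0))$ vanishes to infinite order at $0$ for some smooth curve $\gamma$ with $\gamma'(0)\neq0$. For $\sigma\in\R^2$ let $\sigma^\perp$ be its rotation by a right angle.

\begin{assumption}\label{ass}\
\begin{description}
\item{i)} The equation $\phi_x(x,y)=\phi_x(x,z)$ cuts out the ties transversally, as a manifold of dimension $2d$. On this manifold $H$ is transverse to the symmetric matrices of each given rank.
\item{ii)} The ties with $\det\phi_{xy}=0$ lie in countably many submanifolds of dimension at most $2d-1$. Those with $\det\phi_{xy}=\det H=0$ lie in countably many submanifolds of dimension at most $2d-2$.
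\item{iii)} For all $x_0$, $y_0\neq z_0$ and $\tau\neq0$, none of the following maps is flat along a curve:
$$y\mapsto\phi_x(x_0,y)\ ,\qquad x\mapsto\phi_y(x,y_0)\ ,$$
$$x\mapsto\phi_x(x,y_0)-\phi_x(x,z_0)\ ,\qquad x\mapsto\phi_{xy}(x,y_0)\tau\ .$$
\item{iv)} If $d=2$, then near any regular tie, and for all $z_0$, $\sigma\neq0$ and $\theta\in\R$, the map
$$y\mapsto\left(W_z\cdot\sigma\ ,\ W_{zz}(\sigma,\sigma)+\theta\,W_z\cdot\sigma^\perp\right)(y,z_0)$$
is not flat along a curve.
\end{description}
\end{assumption}

\begin{proposition}\label{residual}
Assumption \ref{ass} holds for a residual set of $\phi\in C^\infty(X\times Y)$.
\end{proposition}
\begin{proof}
Consider the bundle over $\{(x,y,z)\ ;\ y\neq z\}$ whose fibre consists of the pairs of jets, of a fixed high order, at $(x,y)$ and at $(x,z)$. We enlarge its base by the parameters $\tau,\sigma,\theta$ where they occur. Since the two points are distinct, cut-off polynomial perturbations of $\phi$ move the two jets freely. So the proof of the multijet transversality theorem [\ref{GG}, Ch.\ II, \S4] applies: for a residual set of $\phi$, the section defined by $\phi$ is transverse to any given countable family of submanifolds. The components of $\phi_x(x,y)-\phi_x(x,z)$, of the symmetric matrix $H$ and of $\phi_{xy}$ are independent fibre coordinates. This gives (i) and (ii).

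For (iii) and (iv) we check that flatness has infinite codimension, a principle which goes back to Tougeron [\ref{T}]. Consider the $N$-jets of maps $\R^d\to\R^d$ which are constant to order $N$ along some curve. The curve is a graph over a coordinate axis, so its $N$-jet depends on $(d-1)N$ parameters. For a given curve we have $dN$ independent linear conditions. They remain independent on the jets of gradients, because the gradient of a function can be prescribed freely along a curve. So these jets form a semialgebraic set of codimension at least $N$, both among all jets and among jets of gradients.

It remains to see that the $N$-jet of each listed map depends submersively on the jets of $\phi$. For $N$ larger than the dimension of the base, transversality then means that the above set is avoided. In (iii) this is clear: the first two maps have arbitrary jets, and the last two are arbitrary gradients.

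In (iv) use the critical point $x$ as the variable in place of $y$. Let $l(z)$ be affine, with $l(z_0)=0$ and $dl(\sigma)=1$. Add $\chi_1(x)l(z)+\chi_2(x)l(z)^2$ to $\phi$ for $z$ near $z_0$. For $z=z_0$ this changes neither $H$ nor the relation between $x$ and $y$. By (\ref{Wder}) the first component changes by $-\chi_1$. If $\chi_1=0$, the second changes by $-2\chi_2$. So the dependence is submersive.
\end{proof}

\subsection{The critical Hausdorff dimension}\label{shaus}
\begin{lemma}\label{invert}
Let $F$ be a smooth map from a manifold $Z$ to a Euclidean space which is not flat along any curve. Let $\zeta:E\to Z$ be measurable, with $|E|>0$. Then, after shrinking $E$, $\zeta=\Psi\circ F\circ\zeta$ for a smooth map $\Psi$ defined on an open set.
\end{lemma}
\begin{proof}
Take a smooth submanifold $Z'\subset Z$ of least dimension with $|\zeta^{-1}(Z')|>0$. The zeros of finite order of a smooth function $f$ on $Z'$ lie in the countably many hypersurfaces $\{\partial^\alpha f=0,\ \nabla\partial^\alpha f\neq0\}$. So, for almost every $x\in\zeta^{-1}(Z')$, each minor of $D(F|_{Z'})$ which vanishes at $\zeta(x)$ vanishes there to infinite order.

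Suppose the rank $\rho$ at such a point is less than $\dim Z'$. Choose $\rho$ components of $F|_{Z'}$ with independent differentials, and an immersed curve through the point in their common level set. By Cramer's rule, the derivative of any other component along the curve is a smooth combination of minors of order $\rho+1$. So $F$ is flat along the curve, a contradiction. Hence $F|_{Z'}$ is an immersion at almost every $\zeta(x)$, and has smooth local left inverses there. Countably many of them suffice, and one is valid on a set of positive measure.
\end{proof}

\begin{lemma}\label{branches}
Let Assumption \ref{ass} hold. Suppose that $\nu$ is not a Monge target, and is carried by a countable union of Borel sets $\Sigma_n$. Let $\Gamma$ be given by Lemma \ref{dual} for an optimal partition which is not strong. Then there are a compact set $E$ with $|E|>0$ and $C^1$ maps $y,z$ defined near $E$, each sending $E$ into a single $\Sigma_n$, such that at every $x\in E$:
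\begin{description}
\item{i)} $(x,y),(x,z)\in\Gamma$, and $(x,y,z)$ is a tie.
\item{ii)} $M_1:=\phi_{xy}Dy$ and $M_2:=\phi_{xz}Dz$ are symmetric and non-negative, and $H=M_2-M_1$.
\item{iii)} $\ker Dy\cap\ker Dz=\ker Dy\cap\ker\phi_{yx}=\ker Dz\cap\ker\phi_{zx}=\{0\}$.
\end{description}
\end{lemma}
\begin{proof}
By measurable selection there are measurable maps $y,z$ on a set $E$ of positive measure which satisfy (i), each with values in a single $\Sigma_n$. By Alexandrov's theorem [\ref{V}, Theorem 14.25] and Whitney's extension theorem [\ref{F}, 3.1.16], we can shrink $E$ so that $Du$ agrees on $E$ with a $C^1$ map whose derivative is the symmetric Hessian $D^2u$.

Apply Lemma \ref{invert} to the maps
$$(x,y)\mapsto(x,\phi_x)\ ,\qquad(x,y)\mapsto(y,\phi_y)\ ,\qquad(x,y,z)\mapsto\left(y,z,\phi_x(x,y)-\phi_x(x,z)\right)\ .$$
None of them is flat along a curve, by Assumption \ref{ass}-(iii). The first shows that, after shrinking, $y$ and $z$ are smooth functions of $(x,Du)$. So they extend to $C^1$ maps. The other two show that, on $E$, $x$ is a smooth function of $(y,\phi_y)$, of $(z,\phi_z)$, and of $(y,z)$. Differentiation at density points gives (iii).

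Differentiating $Du=\phi_x(x,y)$ gives $M_1=D^2u-\phi_{xx}(x,y)$. This is non-negative, since $u-\phi(\cdot,y)$ has a minimum at $x$. The same holds for $z$, and (ii) follows. We shrink $E$ once more to discard the exceptional points.
\end{proof}

\begin{theorem}\label{generic}
Let $\psi\equiv1$ and $\dim X=\dim Y=d$. Under Assumption \ref{ass}, and hence for a residual set of $\phi$, (\ref{formula}) holds. If $X$ is closed then (\ref{topology}) holds as well.
\end{theorem}
\begin{proof}
Theorem \ref{upper} gives one inequality in (\ref{formula}). For the other, let a Borel set $\Sigma$ carry a measure which is not a Monge target, and apply Lemma \ref{branches}. At a density point of $E$, (ii) gives $\mathrm{rank}\,Dy\geq n_-$ and $\mathrm{rank}\,Dz\geq n_+$. By (iii) the two ranks add up to at least $d$. So one of them is at least
$$k:=\max\left(n_+,n_-,\lceil d/2\rceil\right)\ .$$
Near this point the corresponding map is an embedding on each plane of a family of parallel $k$-planes. One of these planes meets $E$ there in a set of positive $k$-dimensional measure. Hence $\cH^k(\Sigma)>0$.

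We claim that there is a regular tie of width $k$. By Assumption \ref{ass}-(i), near our tie the Schur complement of the invertible block of $H$ is a submersion onto the symmetric matrices of size $d-n_+-n_-$. So each inertia $(n_+',n_-')$ with $n'_\pm\geq n_\pm$ and $n_+'+n_-'=d$ occurs on a non-empty open set of ties. One of these inertias has width $k$. By Assumption \ref{ass}-(ii) the corresponding open set contains regular ties. This proves (\ref{formula}).

A regular tie has width at least $\lceil d/2\rceil$. Let $X$ be closed. By Sard's theorem the projection $(x,y,z)\mapsto(y,z)$ of the manifold of ties has a regular value with $y\neq z$, and then $\phi(\cdot,y)-\phi(\cdot,z)$ is a Morse function. If $H_j(X;\mathbb Z/2)\neq0$, it has a critical point of index $j$. The nearby regular ties have width $\max(j,d-j)$.
\end{proof}

\subsection{The critical packing dimension on surfaces}\label{ssurf}
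\begin{theorem}\label{main}
Let $\psi\equiv1$ and $\dim X=\dim Y=2$. Under Assumption \ref{ass}, and hence for a residual set of $\phi$, every measure of packing dimension less than $4/3$ is a Monge target. If, moreover, there is a regular tie of width $1$, then (\ref{43}) holds. This is always the case when $X$ is a closed connected surface other than the sphere.
\end{theorem}
\begin{proof}
The last two statements follow from the first one and Theorems \ref{upper43} and \ref{generic}. Suppose that the first one fails. Then there is $\varrho\in(1,4/3)$ such that a measure which is not a Monge target is carried by countably many compact sets of upper box dimension less than $\varrho$. Take $E,y,z$ from Lemma \ref{branches}. The sets $y(E),z(E)$ have zero area. So, after shrinking, $Dy$ and $Dz$ have rank at most $1$ on $E$. By Lemma \ref{branches}-(iii) both have rank exactly $1$, with different kernels.

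\medskip\noindent{\it Step 1: The ties are regular.}
Suppose that $M_1=0$ on a set of positive measure. There both $\phi_{xy}$ and $H=M_2$ are singular. By Assumption \ref{ass}-(ii) and Sard's theorem, $y$ agrees on a subset of positive measure with a $C^\infty$ map $\bar y$. At a density point $x_0$ of this subset, $D\bar y$ has rank $1$, while $\det D\bar y$ and $\phi_{xy}(x,\bar y)D\bar y$ vanish to infinite order. Use a component of $\bar y$ as a coordinate, so that $\bar y=(s,\bar a(s,t))$. Then $\bar a_t$ vanishes to infinite order at $x_0$. So $\bar y$ and $\partial_s\bar y$ are constant to infinite order along the level curve of $s$ through $x_0$. Put $y_0=\bar y(x_0)$ and $\tau=\partial_s\bar y(x_0)$. The map $x\mapsto\phi_{xy}(x,y_0)\tau$ is flat along this curve, contrary to Assumption \ref{ass}-(iii).

So we may assume that $M_1\neq0$ on $E$, and likewise $M_2\neq0$. Then $\ker M_1=\ker Dy$. As $M_1=Dy^T\phi_{yx}$ by symmetry, $\ker\phi_{yx}\subset\ker Dy$. By Lemma \ref{branches}-(iii), $\phi_{xy}$ is invertible. The same holds for $\phi_{xz}$. Finally $H$ is the difference of two forms of rank one with different kernels, so it is invertible.

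We now localize near a density point of $E$, where $W$ is defined. Write $y=(s,a)$ and $z=(t,b)$, ordering the coordinates so that $\nabla s,\nabla t\neq0$. Then $x\mapsto(s,t)$ is a $C^1$ diffeomorphism, by which we regard $E$ as a subset of a small rectangle in the $(s,t)$ plane. Put $v=-P$, with $P$ as in Lemma \ref{dual}. By the definition of $\Gamma$,
\be\label{separate}
W(y,z)=v(y)-v(z)\qquad\text{on }E\ ,
\ee
and for $x,x'\in E$ with agents $y,y'$,
\be\label{sandwich}
\phi(x,y')-\phi(x,y)\leq v(y')-v(y)\leq\phi(x',y')-\phi(x',y)\ .
\ee
The same inequalities hold for $z$.

\medskip\noindent{\it Step 2: Flatness.}
Fix $m$ with $3<m<1/(\varrho-1)$. This is where $\varrho<4/3$ is used. We claim that, after shrinking,
\be\label{holder}
|y(s,t)-y(s,t')|\leq C|t-t'|^m\ ,\qquad|z(s,t)-z(s',t)|\leq C|s-s'|^m
\ee
whenever the points involved belong to $E$.

On $E$ the vector $\partial_tx$ spans $\ker Dy=\ker M_1$, so it is orthogonal to $\phi_{xy}\partial_sy$. The vectors $\partial_sy=(1,a_s)$ and $(0,1)$ are independent, and $\phi_{xy}$ is invertible. Hence $\partial_tx\cdot\phi_{xa}\neq0$, and by localization this quantity has a constant sign for all $x$ and $y$ concerned. For two points of $E$ with the same $s$, (\ref{sandwich}) gives
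$$\int_t^{t'}\!\!\int_a^{a'}\partial_tx\cdot\phi_{xa}\ \geq\ 0\ .$$
So $a(s,\cdot)$ is monotone on each vertical section of $E$.

Let $\ell=2^{-n}$ and $\delta=\ell^m$. The set $y(E)$ meets at most $C\delta^{-\varrho}$ squares of the $\delta$-grid. The preimage of one square has $s$ in an interval of length $\delta$. For each such $s$ it is, by monotonicity, the intersection of the vertical section of $E$ with an interval in $t$. Remove the points within distance $\ell$ of the infimum or the supremum of this intersection. The total area removed is at most
$$C\delta^{-\varrho}\cdot\delta\cdot\ell=C\ell^{\,1-m(\varrho-1)}\ ,$$
which is summable in $n$. At a remaining point, $|t-t'|\leq\ell$ implies $|a(s,t)-a(s,t')|\leq\delta$. We make this removal for all large $n$, and do the same for $z$. This proves (\ref{holder}).

\medskip\noindent{\it Step 3: Rectangles.}
Suppose that $(s_0,t_0)$, $(s,t_0)$, $(s_0,t)$ and $(s,t)$ belong to $E$, with $|s-s_0|,|t-t_0|\leq\ell$. Let $y_0,z_0$ be the agents at $(s_0,t_0)$, and put $y=y(s,t_0)$, $z=z(s_0,t)$. By (\ref{Wder}) and (\ref{sandwich}), the function $W(y',z')-v(y')+v(z')$ is $C\ell$-Lipschitz in each variable, as $y'$ and $z'$ range over the respective agents of the four corners. By (\ref{separate}) it vanishes when $y'$ and $z'$ come from the same corner. By (\ref{holder}) it is therefore $O(\ell^{m+1})$ at each of $(y,z)$, $(y,z_0)$, $(y_0,z)$, $(y_0,z_0)$. So
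$$\Omega(y,z):=W(y,z)-W(y,z_0)-W(y_0,z)+W(y_0,z_0)=O(\ell^{m+1})\ .$$
Introduce the coordinates
$$\hat y=W_z(y,z_0)-W_z(y_0,z_0)\ ,\qquad\hat z=W_{yz}(y_0,z_0)^{-1}\left(W_y(y_0,z)-W_y(y_0,z_0)\right)\ .$$
Then $\hat z=z-z_0+O(|z-z_0|^2)$. The lengths $|\hat y|$ and $|\hat z|$ are comparable to $|s-s_0|$ and $|t-t_0|$. The smooth function $\Omega-\hat y\cdot\hat z$ vanishes, with its first derivatives, on $\{\hat y=0\}$ and on $\{\hat z=0\}$. So its Taylor expansion starts with a form $Q$ which is quadratic in each of $\hat y$ and $\hat z$. Since $m>3$,
\be\label{rect}
\hat y\cdot\hat z+Q(\hat y,\hat z)=o(\ell^4)\ ,
\ee
uniformly in the base point.

On the space of triples $(y,z,\sigma)$ let $V$ be the vector field which moves only $y$ and satisfies $VW_z=\sigma^\perp$. Let $\Phi=W_{zz}(\sigma,\sigma)$. At $\hat z=0$ the second derivative of $\Omega$ in the $\hat z$-direction $\sigma$ is $\Phi(y,z_0,\sigma)$ plus an affine function of $\hat y$. Hence
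\be\label{mtw}
4Q(\sigma^\perp,\sigma)=V^2\Phi(y_0,z_0,\sigma)\ .
\ee
This is the Ma--Trudinger--Wang curvature of $W$; see [\ref{MTW}, \ref{KM}].

\medskip\noindent{\it Step 4: The curvature vanishes.}
From now on $\sigma=\sigma(s,t):=\partial_tz=(1,b_t)$. By the theorems of Lebesgue and Egorov there is a compact set $E_1\subset E$ of positive measure at whose points the density of $E$ tends to $1$ uniformly, in centered squares and in centered horizontal and vertical segments. We say ``most'' for a proportion which tends to $1$ as $\ell\to0$, uniformly in the base point $(s_0,t_0)\in E_1$.

Choose $s$ with $\ell/2\leq|s-s_0|\leq\ell$ such that $(s,t_0)\in E$, and $(s,t)\in E$ for most $t\in[t_0-\ell,t_0+\ell]$. By (\ref{rect}), for most such $t$ the point $\hat z$ lies within $C\ell^3$ of the line $L_\ell$ orthogonal to $\hat y$. Some $t$ with $|t-t_0|\geq\ell/4$ has this property at both scales $\ell$ and $\ell/2$. So the angle between $L_\ell$ and $L_{\ell/2}$ is $O(\ell^2)$. The limit of these lines is $\R\sigma$, because $\hat z=(t-t_0)\sigma+o(|t-t_0|)$. The same argument applies to $\hat y$, and by (\ref{rect}) its limit line is $\R\sigma^\perp$. Thus, for most $s$ and most $t$ within $\ell$ of $s_0$ and $t_0$, the points $(s,t_0)$ and $(s_0,t)$ lie in $E$ and
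\be\label{good}
\hat y=\alpha\sigma^\perp+\alpha'\sigma\ ,\qquad\hat z=\beta\sigma+\beta'\sigma^\perp\ ,\qquad\alpha',\beta'=O(\ell^3)\ .
\ee

Choose such values $s_1,s_2$ on opposite sides of $s_0$, and $t_1,t_2$ on opposite sides of $t_0$, all at distance at least $\ell/2$, and with all four points $(s_i,t_j)$ in $E$. By (\ref{rect}) and (\ref{good}),
$$|\sigma|^2\left(\alpha_i\beta_j'+\alpha_i'\beta_j\right)+Q(\sigma^\perp,\sigma)\alpha_i^2\beta_j^2=o(\ell^4)\ ,\qquad i,j=1,2\ .$$
Divide by $\alpha_i\beta_j$ and add with the signs $(-1)^{i+j}$. The terms $\beta_j'/\beta_j$ and $\alpha_i'/\alpha_i$ cancel, and we are left with
$$Q(\sigma^\perp,\sigma)(\alpha_1-\alpha_2)(\beta_1-\beta_2)=o(\ell^2)\ .$$
Both differences are comparable to $\ell$ in absolute value. By (\ref{mtw}), $V^2\Phi(y,z,\sigma)=0$ on $E_1$.

\medskip\noindent{\it Step 5: It vanishes to infinite order.}
Let $(s_0,t_0),(s,t_0)\in E_1$, with $\ell=|s-s_0|$ small. Choose $t$ with $|t-t_0|$ comparable to $\ell^{3/2}$, for which (\ref{good}) holds at the scale $\ell^{3/2}$ at both base points. Since the first coordinate of $z$ is $t$,
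$$z(s',t)-z(s',t_0)=(t-t_0)\,\sigma(s',t_0)+O(\ell^3)\qquad\text{for }s'=s_0,s\ .$$
Subtracting and using (\ref{holder}), we get $|\sigma(s,t_0)-\sigma(s_0,t_0)|\leq C\ell^{3/2}$. So, along a horizontal section of $E_1$, the map $s\mapsto(y,z,\sigma)$ is differentiable with derivative $(\partial_sy,0,0)$. This is a non-zero multiple of $V$, because the limit line of $\hat y$ is $\R\sigma^\perp$.

Some horizontal section of $E_1$ has positive length, so it contains a non-empty set without isolated points. If a smooth function of $(y,z,\sigma)$ vanishes on this set, then so does its derivative along $V$. Hence $V^n\Phi=0$ there for all $n\geq2$.

Follow the integral curve of $V$ from one such point. Along it $z$ and $\sigma$ are fixed, $W_z\cdot\sigma$ is constant, $W_z\cdot\sigma^\perp$ is affine with non-zero slope, and $\Phi$ is affine to infinite order. For a suitable $\theta$, the map in Assumption \ref{ass}-(iv) is therefore flat along this curve. This contradiction completes the proof.
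\end{proof}

\subsection{Back to Brenier}\label{backB}
For the quadratic cost in $\R^{d+1}$ there is a unique optimal map to every target, provided the source gives no mass to sets of dimension $d$ [\ref{B}, \ref{M}]. A source on a hypersurface is the first case which this theorem leaves out. If the Gauss curvature does not vanish, the signs of the principal curvatures decide how large the target may be.

\begin{cor}\label{brenier}
Let $X\subset\R^{d+1}$ be a smooth hypersurface which has, at each point, $j$ principal curvatures of one strict sign and $d-j$ of the other. Let $k=\max(j,d-j)$, and consider the cost $|x-y|^2$ and compactly supported probability measures.
\begin{description}
\item{i)} If $\mu$ is absolutely continuous on $X$ and $\nu$ is carried by an $\cH^k$-null subset of $\R^{d+1}$, then the optimal plan is unique and is induced by a map.
\item{ii)} There are an absolutely continuous $\mu$ on $X$, and a measure $\nu$ whose support has Hausdorff dimension $k$, for which no optimal plan is induced by a map.
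\end{description}
\end{cor}
\begin{proof}
We may take $\phi=x\cdot y$ on $X\times\R^{d+1}$. A triple $(x,y,z)$ is a tie when $y-z\neq0$ is normal to $X$ at $x$, and then $H$ is a non-zero multiple of the second fundamental form. Also $\phi_{xy}$ has rank $d$ everywhere. So all ties are regular, of width $k$, and Theorems \ref{lower} and \ref{upper} apply.
\end{proof}
In $\R^3$, for instance, the critical Hausdorff dimension is $2$ for sources on a round sphere and $1$ for sources on a catenoid.

\begin{center}{\bf References}\end{center}
\begin{enumerate}
\item\label{AKM} N. Ahmad, H.K. Kim and R.J. McCann: {\it Optimal transportation, topology and uniqueness}, Bull. Math. Sci. 1, 13--32, 2011.
\item\label{A} G. Alberti: {\it A Lusin type theorem for gradients}, J. Funct. Anal. 100, 110--118, 1991.
\item\label{B} Y. Brenier: {\it Polar factorization and monotone rearrangement of vector-valued functions}, Comm. Pure Appl. Math. 44, 375--417, 1991.
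\item\label{CMN} P.-A. Chiappori, R.J. McCann and L.P. Nesheim: {\it Hedonic price equilibria, stable matching, and optimal transport: equivalence, topology, and uniqueness}, Econom. Theory 42, 317--354, 2010.
\item\label{CT} J.A. Cuesta-Albertos and A. Tuero-D\'{\i}az: {\it A characterization for the solution of the Monge--Kantorovich mass transference problem}, Statist. Probab. Lett. 16, 147--152, 1993.
\item\label{F} H. Federer: {\it Geometric Measure Theory}, Springer, 1969.
\item\label{FKM} A. Figalli, Y.-H. Kim and R.J. McCann: {\it H\"older continuity and injectivity of optimal maps}, Arch. Ration. Mech. Anal. 209, 747--795, 2013.
\item\label{GM} W. Gangbo and R.J. McCann: {\it Shape recognition via Wasserstein distance}, Quart. Appl. Math. 58, 705--737, 2000.
\item\label{GG} M. Golubitsky and V. Guillemin: {\it Stable Mappings and Their Singularities}, Springer, 1973.
\item\label{KM} Y.-H. Kim and R.J. McCann: {\it Continuity, curvature, and the general covariance of optimal transportation}, J. Eur. Math. Soc. 12, 1009--1040, 2010.
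\item\label{KMP} G. Kov\'a\v{c}ov\'a, G. Menz and N. Patel: {\it Non-conservative optimal transport}, arXiv:2510.03332.
\item\label{MTW} X.-N. Ma, N.S. Trudinger and X.-J. Wang: {\it Regularity of potential functions of the optimal transportation problem}, Arch. Ration. Mech. Anal. 177, 151--183, 2005.
\item\label{M} R.J. McCann: {\it Existence and uniqueness of monotone measure-preserving maps}, Duke Math. J. 80, 309--323, 1995.
\item\label{MP} R.J. McCann and B. Pass: {\it Optimal transportation between unequal dimensions}, arXiv:1805.11187.
\item\label{MPW} R.J. McCann, B. Pass and M. Warren: {\it Rectifiability of optimal transportation plans}, Canad. J. Math. 64, 924--934, 2012.
\item\label{MR} R.J. McCann and L. Rifford: {\it The intrinsic dynamics of optimal transport}, J. \'Ec. polytech. Math. 3, 67--98, 2016; arXiv:1505.00830.
\item\label{T} J.-C. Tougeron: {\it Id\'eaux de fonctions diff\'erentiables}, Springer, 1972.
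\item\label{V} C. Villani: {\it Optimal Transport, Old and New}, Springer, 2009.
\item\label{W} G. Wolansky: {\it On semi-discrete Monge Kantorovich and generalized partitions}, arXiv preprint, 2012.
\end{enumerate}
\end{document}
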